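# Learning Boolean Factor Models Without Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean factor model generates each of $n$ observed bits as the OR of at most $k$ independent hidden bits. Kearns et al. (1994) learn such models, with fair hidden bits, in polynomial time for $k=O(\log n/\log\log n)$. Later algorithms reach larger $k$ by constraining the graph. We study arbitrary graphs beyond this threshold. Building on the use of anchors in causal abstraction discovery, we obtain three results. (1) For $k=O(\log n)$ and non-degenerate priors, we recover the graph and the priors in time polynomial in $n$ and in the number of samples needed to estimate the priors *when the graph is given*. (2) In the worst case, exact learning needs $2^{\Omega(k\log k)}$ samples, so the 1994 threshold is optimal for it. (3) Approximate learning with fair hidden bits passes the threshold. It takes polynomial time for $k\le\log n/(\log\log n)^{\gamma}$, for every $\gamma>0$, and time $(n/\varepsilon)^{O(\log\log\log(n/\varepsilon))}$ for unbounded $k$. Whether the last bound can be made polynomial remains open.

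## 1 Introduction

Binary data often records the effects of causes that are not themselves recorded. For example, a patient shows a symptom when at least one of the diseases that produce it is present. From the symptoms of many patients, one would like to find which diseases exist, how frequent they are, and what each one causes.

Kearns et al. (1994) studied this problem in the paper that introduced computational distribution learning. Their *OR circuits* have fair hidden inputs and $n$ observed OR gates of fan-in at most $k$. They learn the circuit exactly in time $\mathrm{poly}(n)\,2^{O(k\log k)}$, which is polynomial for $k=O(\log n/\log\log n)$.

However, the natural limit of the problem is $k=\Theta(\log n)$, since only beyond it does a gate look constant in a polynomial sample. To our knowledge, the 1994 bound has not been improved on arbitrary graphs. This leaves a question open: *past that threshold, which models can be learned in polynomial time?* The obstacle is that the graph can depend on moments of order $\log k$, which can be as small as $2^{-\Omega(k\log k)}$.

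Our starting point is the work of Saulus, Lacoste-Julien and Sridhar (2026) on causal abstractions. There, latent factors summarize how many variables interact. Each factor is read off an observable matrix through an *anchor*, a variable attached to that factor alone. Arbitrary graphs have no anchors, but we show that substitutes can always be built from data.

This answers the question for exact recovery of the graph and priors. At logarithmic fan-in, it can be done in polynomial time whenever polynomially many samples suffice, and there are circuits for which they do not. For approximate learning of all OR circuits we obtain a partial answer: the running time drops from $n^{O(\log\log n)}$ to $n^{O(\log\log\log n)}$.

## 2 Related work

The closest work is Kearns et al. (1994), who reconstruct the circuit from the joint behavior of $O(\log k)$ gates at a time. Kearns and Mansour (1998) treat noisy-OR networks of bounded fan-in, under restrictions that include a small set of possible weights. In contrast, we pool many moments that are each too small to estimate.

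Later algorithms for noisy-OR networks constrain the graph. Halpern and Sontag (2013) assume that it is known, and Jernite et al. (2013) require it to be quartet-learnable. Arora et al. (2017) recover it approximately under spectral conditions that hold for random networks. These works allow noisy edges, which we do not, whereas we constrain only the fan-in. Lin and Xu (2026) characterize the identifiability of Boolean factor models without anchors and allow dependent factors. They work with the population distribution and verify their condition with a SAT solver.

Several of our tools are borrowed.

- Absent symptoms keep the causes independent (Heckerman, 1989).
- Lemma 1 combines subspace enumeration (Kolla, 2011) with barycentric spanners (Awerbuch and Kleinberg, 2004).
- Lemma 3 merges states, as in the learning of probabilistic automata (Ron et al., 1998).
- Theorem 1 squares an interpolating function, as in flat extension arguments (Curto and Fialkow, 1996).
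- The use of even and odd subsets, and of logarithmically many coordinates, is classical (Kahn et al., 1996; Wigderson and Yehudayoff, 2012).
- The potential in Theorem 3 is inspired by the convex distance of Talagrand (1995).

## 3 Background notions

We identify a factor with its set of children. Two factors with the same children can be merged without changing the distribution.

**Definition 1 (Boolean factor model).** A *model* $\nu$ gives a *rate* $\nu(C)\ge0$ to each nonempty $C\subseteq[n]$. Each $C$ is *active* independently, with prior $1-e^{-\nu(C)}$, and $X_j=1$ if some active $C$ contains $j$. The *factors* are the sets in the support of $\nu$, and they form its *graph*.

We record a sample by its set of zeros $Y=\{j:X_j=0\}$, whose law is $P_\nu$. Let $\mathrm{Pa}(S)$ be the set of factors that meet $S$. Extending $\nu$ additively to sets of factors,
$$\Pr(S\subseteq Y)=e^{-\nu(\mathrm{Pa}(S))}.\tag{1}$$

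**Assumption 1 (Regularity).** For known $k\ge1$ and $\rho\in(0,1/2]$, every variable satisfies $|\mathrm{Pa}(j)|\le k$ and $\Pr(j\in Y)\ge\rho$, and every factor has rate at least $\rho$.

An OR circuit of fan-in $k$ is a model whose rates are integer multiples of $\ln2$, with $\nu(\mathrm{Pa}(j))\le k\ln 2$. It satisfies Assumption 1 with $\rho=2^{-k}$.

**Definition 2 (Collapse).** Let $d$ be a real function on nonempty subsets of $[n]$. Its *collapse* on $J\subseteq[n]$ is
$$d|_J(D)=\sum_{C:\,C\cap J=D}d(C),\qquad \emptyset\ne D\subseteq J .$$

We write $\|\cdot\|$ for the $\ell_1$ norm. For any function $g$ with $g(\emptyset)=0$,
$$\Big|\sum_C d(C)\,g(C\cap J)\Big|\le\|d|_J\|\cdot\max|g| .\tag{2}$$

We use the inequality of Harris (1960): decreasing events $E,E'$ of independent bits satisfy $\Pr(E\cap E')\ge\Pr(E)\Pr(E')$. Throughout, $\log$ is in base 2, TV is total variation distance, and the target model satisfies Assumption 1.

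## 4 Towards anchors that always exist

Fix a variable $i$, which we call the *pivot*, and consider the matrix
$$G^i=\sum_{C\in\mathrm{Pa}(i)}\nu(C)\,\mathbf 1_C\mathbf 1_C^\top .$$
By (1) and inclusion–exclusion, its entries can be estimated from moments of order three, each of size at least $\rho^3$. If $i$ is an anchor of $C$, then $C$ can be read in a row of $G^i$, as in Saulus et al. (2026, Lemma 2). For a general pivot the rank is at most $k$, and we read a short list of candidates instead.

Choosing among the candidates requires moments of higher order. To reach them, we group sets of variables that have the same parents in $\mathrm{Pa}(i)$.

**Definition 3 (Composite anchors).** A *word* is a finite sequence of variables. The *trace* of a word $\sigma$ with set of letters $S$ is $\mathrm{tr}(\sigma)=\mathrm{Pa}(i)\cap\mathrm{Pa}(S)$. For a set $\mathcal W$ of words, $E_{\mathcal W}$ is the event that some word of $\mathcal W$ has all its letters in $Y$. A *composite anchor* of $T\subseteq \mathrm{Pa}(i)$ is a nonempty set of words that all have trace $T$.

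**Key idea.** The event of a composite anchor depends on the parents of $i$ only through the OR of the factors in $T$. Conditioning on $X_i=0$ acts as a hard intervention that switches these parents off, and so reveals $\nu(T)$. There are only $2^k$ traces. Words that are individually very rare can therefore be merged into a few events that are frequent enough to measure.

## 5 Theoretical results

We proceed in three steps: (i) we learn the part of the model that typical samples expose, (ii) we deduce exact recovery, and (iii) we treat approximate learning. All proofs are in Appendix A.

### 5.1 Reading the factors

**Lemma 1 (Reading factors from a pivot).** Suppose that the entries of $G^i$ are known within $\rho/(100nk^2)$. For any nonempty $J\subseteq[n]$, one can compute in polynomial time a set $B\subseteq J$ with $|B|\le k$, and a map $\mathrm{dec}$ from subsets of $B$ to subsets of $J$, such that
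$$\mathrm{dec}(C\cap B)=C\cap J\quad\text{for all }C\in\mathrm{Pa}(i).$$

Taking $J=[n]$ for every pivot gives a list $\mathcal C$ of at most $n2^k$ nonempty *candidates*, which contains every factor.

**Lemma 2 (Reading rates from composite anchors).** Let $\mathcal W,\mathcal W'$ be composite anchors of $T,T'$. Then
$$\Pr(E_{\mathcal W})=e^{-\nu(T)}\Pr(E_{\mathcal W}\mid i\in Y).$$
The set $\mathcal W\mathcal W'$ of concatenations is a composite anchor of $T\cup T'$. Its event is $E_{\mathcal W}\cap E_{\mathcal W'}$, which has probability at least $\Pr(E_{\mathcal W})\Pr(E_{\mathcal W'})$.

**Definition 4 (Typical sets).** Fix $0<\delta\le\rho$ and a pivot. The empty word is *frequent*. For $h\ge1$, let $\mathcal W_{h,T}$ be the set of words of length $h$ and trace $T$ whose prefix of length $h-1$ is frequent. These words are frequent if $\Pr(E_{\mathcal W_{h,T}})\ge\delta$, and no other words are. A set $y\subseteq[n]$ is *typical* if, for every pivot, all words over $y$ of length at most $k+1$ are frequent.

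Singletons are typical because $\delta\le\rho$. A shortest non-frequent word over $Y$ lies in some $\mathcal W_{h,T}$ whose event has probability below $\delta$. Hence
$$\Pr(Y\text{ is not typical})\le n(k+1)2^k\delta.\tag{3}$$

**Lemma 3 (Learning composite anchors).** Let $r\ge1$ and $\xi>0$. In time $\mathrm{poly}(n,2^k,\delta^{-r},1/\xi)$, one can build for each pivot a layered deterministic automaton with labeled states. With probability $0.99$, all the automata satisfy the following.

1. If a word $\sigma$ is *accepted*, meaning that it has a run, its final label is within $\xi$ of $\nu(\mathrm{tr}(\sigma))$.
2. Every concatenation of at most $r$ frequent words, of total length at most $k+1$, is accepted.

In particular, if $|S|\le k+1$ and $S$ is covered by $r$ typical sets, then listing $S$ one covering set at a time gives an accepted word.

### 5.2 Exact recovery

We compare our learner with an estimator that knows the graph and has unlimited time.

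**Definition 5 (Known-graph complexity).** For $\nu\neq0$, define $N(\nu)$ by
$$1/N(\nu)=\inf\big\{\mathrm{TV}(P_\nu,P_{\nu'}):\ \nu'\text{ has the graph of }\nu,\ \|\nu'-\nu\|=\rho/2\big\}.$$

Suppose an estimator has error below $\rho/4$ with probability $2/3$ on $\nu$ and on all these $\nu'$. It then distinguishes $\nu$ from each $\nu'$, so it needs at least $N(\nu)/3$ samples.

**Theorem 1 (Instance-wise recovery).** Given $N\ge N(\nu)$ and $\varepsilon>0$, an algorithm running in time $\mathrm{poly}(n,2^k,1/\rho,N,1/\varepsilon)$ outputs, with probability $0.9$, the exact graph of $\nu$ and rates within $\varepsilon$ of $\nu$ in $\ell_1$.

In words, let $k=O(\log n)$ and $\rho\ge1/\mathrm{poly}(n)$. If polynomially many samples determine the priors given the graph, then polynomial time determines both. Neither the unknown graph nor computation costs more than a polynomial.

**Theorem 2 (Worst case).**

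(a) Every model satisfying Assumption 1 has $N(\nu)\le4nk^22^k\rho^{-(\log k+2)}$.

(b) For $k\ge3$ and $n>\log k$, two OR circuits of fan-in at most $k$ have different distributions at distance $2^{-\Omega(k\log k)}$. Exact learning therefore needs $2^{\Omega(k\log k)}$ samples.

With Theorem 1, part (a) extends the bound of Kearns et al. to unknown and unequal priors. Part (b) shows that no worst-case guarantee for exact learning can pass their threshold.

**Example 1.** Take the first circuit from the proof of (b), and replace each gate by $2^{\lceil k/2\rceil}+1$ copies with their own private inputs. Then $n=2^{\Theta(k)}$, and no shared factor has an anchor. Every moment (1) that separates this circuit from the similarly copied second circuit has size $n^{-\Omega(\log\log n)}$. Yet $N(\nu)=\mathrm{poly}(n)$, so Theorem 1 recovers it in polynomial time.

### 5.3 Approximate learning

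When $N(\nu)$ is large, many models fit what can be measured. We show that all of them generate nearly the right distribution.

**Theorem 3 (Approximate learning).** Let $a\ge2$, $t=\lfloor\log k\rfloor+2$ and $r=\lfloor\log_a t\rfloor+1$. From samples of any OR circuit of fan-in at most $k$, an algorithm running in time $(n2^{ak}/\varepsilon)^{O(r)}$ outputs, with probability $0.9$, a model $\hat\nu$ with $\mathrm{TV}(P_\nu,P_{\hat\nu})\le\varepsilon$.

**Corollary 1.** For every fixed $\gamma>0$, OR circuits of fan-in $O(\log n/(\log\log n)^\gamma)$ are learnable with a generator in time $\mathrm{poly}(n,1/\varepsilon)$. OR circuits of arbitrary fan-in are learnable with a generator in time $(n/\varepsilon)^{O(\log\log\log(n/\varepsilon))}$. Both statements hold in TV and in KL divergence.

The proof moves the rates from $\nu$ to $\hat\nu$ along a line. The law changes only through samples on which the two collapses differ. Such samples are rare at the start, and the difficulty is to show that they stay rare along the whole line.

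## 6 Implementation

Both algorithms first compute the list $\mathcal C$ and the automata, and then solve a linear program. We state them in exact real arithmetic.

**Exact recovery.** Draw $L=\Theta(N^2nk\log(2N))$ samples $Y_1,\dots,Y_L$. Use $r=3$ and
$$\zeta=\frac{\min(\varepsilon,\rho/3)}{17kn^2N^2},\qquad \xi=\frac{\zeta}{4n4^k},\qquad\delta=\min\Big(\rho,\frac1{100Ln(k+1)2^k}\Big).$$
For every set $J=Y_u\cup Y_v\cup\{j\}$, compute the estimate $\mu_J$ of $\nu|_J$ given in Appendix A.2. Find $\hat\nu\ge0$ supported on $\mathcal C$ such that
$$\|\hat\nu|_J-\mu_J\|\le\zeta/2\quad\text{for all these }J.\tag{4}$$
Finally, delete the rates below $\rho/2$.

**Approximate learning.** Use the $r$ of Theorem 3, with $\xi=1/4$ and $\delta=\varepsilon/(2n^2k(k+1)2^{(a+1)k})$. Round the labels to the nearest multiple of $\ln2$, which makes them exact. Find $\hat\nu\ge0$ supported on $\mathcal C$ such that, for every pivot $i$ and every accepted word $\sigma$,
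$$\sum_{C\ni i,\ C\text{ meets }\sigma}\hat\nu(C)=\nu(\mathrm{tr}(\sigma)).\tag{5}$$
Appendix A.4 compresses these equations into a small system.

## 7 Discussion and future work

We showed that anchors need not be assumed in Boolean factor models, because they can be assembled from data. At logarithmic fan-in, this closes the gap between samples and time for exact recovery, up to a polynomial and on every instance. It also shows that OR circuits are strictly easier to learn approximately than exactly.

We did not obtain polynomial-time approximate learning for all fan-ins. The remaining exponent $O(\log\log k)$ comes from the greedy cover in Appendix A.4, and we do not know whether it is necessary.

The benchmark $N(\nu)$ treats the priors as unknown. A learner that is promised fair inputs might need fewer samples on some circuits. Noisy edges, and large fan-in with small priors, are further directions.

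## Appendix A: Proofs of the theoretical results

### A.1 Proofs of the lemmas

**Proof of Lemma 1.** Let $G$ be the $J\times J$ block of $G^i$, and let $\hat G$ be its symmetric estimate. Their difference has operator norm at most $\eta=\rho/(100k^2)$. Let the columns of $U$ be the top $\min(k,|J|)$ orthonormal eigenvectors of $\hat G$.

Since $G$ has rank at most $k$, Weyl's inequality shows that the remaining eigenvalues of $\hat G$ are at most $\eta$. So $v^\top Gv\le2\eta$ for every unit vector $v$ orthogonal to the columns of $U$. Let $C\in\mathrm{Pa}(i)$ and $x=\mathbf 1_{C\cap J}$. Because $G\succeq\rho\,xx^\top$, we can write $x=Uw+e$ with
$$\|e\|_2\le\sqrt{2\eta/\rho}<\frac1{7k}.$$

Choose a set $B$ of rows such that $U_B$ is square and invertible, and $K=UU_B^{-1}$ has entries of absolute value at most 2. This is a 2-approximate barycentric spanner, computable in polynomial time (Awerbuch and Kleinberg, 2004). Then $Kx_B=x-e+Ke_B$, which is within $(2k+1)/(7k)<1/2$ of $x$ in every coordinate. So we take $\mathrm{dec}(A)=\{j\in J:(K\mathbf 1_A)_j>1/2\}$. ∎

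**Proof of Lemma 2.** Let $E'$ be the event that the letters of some word of $\mathcal W$ have no active parent outside $\mathrm{Pa}(i)$. All the words have trace $T$, so
$$E_{\mathcal W}=E'\cap\{\text{no factor of }T\text{ is active}\}.$$
The event $E'$ is independent of the factors in $\mathrm{Pa}(i)$. Hence $\Pr(E_{\mathcal W})=e^{-\nu(T)}\Pr(E')$ and $\Pr(E_{\mathcal W}\mid i\in Y)=\Pr(E')$.

The trace and the event of $\mathcal W\mathcal W'$ follow from the definitions. Both events are decreasing in the factors, so Harris's inequality gives the last claim. ∎

**Proof of Lemma 3.** Fix a pivot and put $\theta=\delta^r$. We build layers $0,\dots,k+1$ and maintain this invariant: *two accepted words of the same length reach the same state if and only if they have the same trace.* Each layer then has at most $2^k$ states. The set $\mathcal W_q$ of words that reach a state $q$ is a composite anchor. Its event can be tested on a sample $Y$ by a reachability search using only letters of $Y$.

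*Construction.* Layer 0 has one state, with label 0. Given a layer, use fresh samples to estimate each $\Pr(E_{\mathcal W_q})$ within $\theta/4$. *Expand* $q$ if the estimate is at least $3\theta/4$. So states of probability at least $\theta$ are expanded, and expanded states have probability at least $\theta/2$.

For each expanded $q$ and each $j\in[n]$, the set $\mathcal W_q\{j\}$ is a composite anchor whose event has probability at least $\theta\rho/2$. Take two such anchors, with traces $T$ and $T'$. The intersection of their events with $\{i\in Y\}$ has probability at least $\theta^2\rho^3/4$. By Lemma 2 and Hoeffding's inequality, polynomially many fresh samples give $\nu(T)$, $\nu(T')$ and $\nu(T\cup T')$ within $\min(\xi,\rho/10)$. The quantity
$$\nu(T\triangle T')=2\nu(T\cup T')-\nu(T)-\nu(T')$$
is either 0 or at least $\rho$, so we can decide whether $T=T'$.

Create one state for each distinct trace, label it with the estimate of $\nu(T)$, and add the corresponding transitions from the pairs $(q,j)$. The invariant is preserved. A union bound over all estimates and pivots proves part 1.

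*Acceptance.* We prove part 2 by induction on the length. The empty word is accepted. Let $\pi j$ be a concatenation of at most $r$ frequent words. Prefixes of frequent words are frequent, so $\pi=\pi_1\cdots\pi_b$, with $b\le r$ and each $\pi_c$ frequent and nonempty.

Let $\mathcal V_c$ be the class $\mathcal W_{h,T}$ that contains $\pi_c$. All its words are frequent. Every word of $\mathcal V_1\cdots\mathcal V_b$ has the length of $\pi$, and so is accepted by induction. It also has the trace of $\pi$, and so reaches the same state $q$ as $\pi$. Lemma 2 gives $\Pr(E_{\mathcal W_q})\ge\delta^b\ge\theta$. Thus $q$ is expanded and $\pi j$ is accepted. ∎

Both algorithms are analyzed through the following identity.

**Lemma 4 (Interpolation).** Let $\nu,\nu'$ be any two models, let $d=\nu'-\nu$, and write $\mathbb E_s$ for expectation under $\nu+sd$. For every function $\varphi$,
$$\frac{\mathrm d}{\mathrm ds}\mathbb E_s\varphi(Y)=\mathbb E_s\sum_Cd(C)\big[\varphi(Y\setminus C)-\varphi(Y)\big].\tag{6}$$
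Moreover,
$$\mathrm{TV}(P_\nu,P_{\nu'})\le\int_0^1\mathbb E_s\|d|_Y\|\,\mathrm ds\le e^{\|d\|}\,\mathbb E_0\|d|_Y\|.\tag{7}$$

*Proof.* Fix a set $C$ with rate $x$, and let $Y'$ be the set of zeros when $C$ is ignored. Then
$$\mathbb E\varphi(Y)=e^{-x}\,\mathbb E\varphi(Y')+(1-e^{-x})\,\mathbb E\varphi(Y'\setminus C).$$
The derivative in $x$ is $e^{-x}\,\mathbb E[\varphi(Y'\setminus C)-\varphi(Y')]$, which equals $\mathbb E[\varphi(Y\setminus C)-\varphi(Y)]$. The chain rule gives (6).

For an indicator $\varphi$, (2) bounds the sum in (6) by $\|d|_Y\|$. This gives the first inequality of (7). Next, $\psi(y)=\|d|_y\|$ is nondecreasing in $y$, so $|\psi(y\setminus C)-\psi(y)|\le\psi(y)$. By (6), the derivative of $\mathbb E_s\psi$ is at most $\|d\|\,\mathbb E_s\psi$. Grönwall's inequality gives the second inequality. ∎

### A.2 Proof of Theorem 1

**The samples separate the factors.** Let $d$ be supported on the factors, with $\|d\|=\rho/2\le1/4$. Then $\nu+d$ is a model with the graph of $\nu$. By Definition 5 and (7),
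$$\mathbb E\|d|_Y\|\ge e^{-1/4}/N\ge\|d\|/N .$$
By scaling, $\mathbb E\|d|_Y\|\ge\|d\|/N$ for every $d$ supported on the factors.

There are at most $nk$ factors, so the unit $\ell_1$ sphere of such $d$ has a $1/(4N)$-net of size at most $(9N)^{nk}$. Each map $d\mapsto\|d|_y\|$ is a seminorm bounded by $\|d\|$. Apply Hoeffding's inequality on the net, with deviation $1/(4N)$. With probability $0.99$,
$$\frac1L\sum_{u=1}^L\|d|_{Y_u}\|\ge\frac{\|d\|}{2N}\quad\text{for all }d\text{ supported on the factors.}\tag{8}$$
By (3), all the $Y_u$ are typical with probability $0.99$. We assume these two events, the conclusion of Lemma 3, and the accuracy required by Lemma 1. Together they hold with probability at least $0.9$.

**Estimating the collapses.** Let $J=Y_u\cup Y_v\cup\{j\}$, which is a known union of three typical sets. For each pivot $i\in J$, take $B$ and $\mathrm{dec}$ from Lemma 1. For $A\subseteq B$, Möbius inversion gives
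$$\nu\{C\ni i:C\cap B=A\}=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\Big[\nu(\mathrm{Pa}(i))-\nu\big(\mathrm{Pa}(i)\cap\mathrm{Pa}(B\setminus A')\big)\Big].$$
The automaton provides each bracket within $2\xi$.

For a set $D\subseteq J$ with smallest element $i$, the value $\nu|_J(D)$ is the sum of the left-hand sides over all $A$ with $\mathrm{dec}(A)=D$. Define $\mu_J(D)$ as the same sum of estimates. The total error is at most $2n4^k\xi=\zeta/2$.

So $\nu$ satisfies (4), and the program is feasible. It has polynomial size, because each $\mu_J$ has at most $n2^k$ nonzero entries. For any solution $\hat\nu$, the difference $d=\hat\nu-\nu$ satisfies
$$\|d|_J\|\le\zeta\quad\text{for all these }J.\tag{9}$$

**Every solution is close to $\nu$.** Fix a factor $C_0$. By (8) and the Hahn–Banach theorem, there are functions $g_u$ with $g_u(\emptyset)=0$ and $|g_u|\le2N$ such that
$$p(C)=\frac1L\sum_ug_u(C\cap Y_u)$$
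equals 1 at $C_0$ and 0 at every other factor. Expand $p^2$ as an average over pairs $(u,v)$, and apply (2) and (9). For every $j$, this gives
$$\Big|\sum_Cd(C)\,p(C)^2\Big|\le4N^2\zeta,\qquad\Big|\sum_Cd(C)\,p(C)^2\,\mathbf 1[j\in C\triangle C_0]\Big|\le4N^2\zeta .$$

The model $\nu$ contributes nothing to the second sum. Since $\hat\nu\ge0$, summing over $j$ yields
$$\sum_{C\ne C_0}\hat\nu(C)\,p(C)^2\le4nN^2\zeta .$$
The first sum equals $d(C_0)$ plus this last quantity. Therefore $|d(C_0)|\le8nN^2\zeta$.

Finally, (2) and (9) give $|\sum_{C\ni j}d(C)|\le\zeta$ for every $j$. So the non-factors that contain $j$ have total rate at most $\zeta+8knN^2\zeta$ under $\hat\nu$. Summing over the factors and over $j$,
$$\|d\|\le17kn^2N^2\zeta=\min(\varepsilon,\rho/3).$$
Deleting the rates below $\rho/2$ thus removes exactly the non-factors, and does not increase the error. ∎

### A.3 Proof of Theorem 2 and Example 1

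**Part (a).** Let $\nu'=\nu+d$ be as in Definition 5. Some factor has $|d(C)|\ge\rho/(2nk)$. Choose a variable $i$ in that factor.

Among at most $k$ distinct sets, one can be singled out by at most $\log k$ membership conditions: repeatedly pick an element that splits the family, and keep the smaller side. We can therefore list $\mathrm{Pa}(i)$ as $C_1,C_2,\dots$ so that $C_c$ is the only one of $C_c,C_{c+1},\dots$ that satisfies some conjunction $\chi_c$ of at most $\log k$ conditions. Add the condition $i\in C$ to each $\chi_c$, and let
$$\beta=\max_c\Big|\sum_Cd(C)\chi_c(C)\Big| .$$
Then $|d(C_c)|\le\beta+\sum_{c'<c}|d(C_{c'})|$, so $|d(C_c)|\le2^{c-1}\beta$. Hence $\beta\ge\rho/(nk2^k)$.

By inclusion–exclusion, each $\chi_c$ is a signed sum of at most $2k$ functions $\mathbf 1[C\cap S\ne\emptyset]$ with $|S|\le\log k+1$. For one such $S$, the exponents in (1) under $\nu$ and $\nu'$ differ by at least $\beta/(2k)$. Both probabilities are at least $\rho^{|S|}e^{-1/4}\ge\rho^{\log k+1}/2$. By the mean value theorem, they differ by at least $\rho^{\log k+2}/(4nk^22^k)$.

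**Part (b).** Let $b=\lfloor\log k\rfloor+1$. The first circuit has one input for each nonempty even subset of $[b]$, feeding the gates of that subset. The second has one input for each odd subset. Each gate receives $2^{b-2}\le k/2$ of these inputs, and we add $\lceil k/2\rceil$ private ones. Any gates beyond the first $b$ are independent fair bits in both circuits.

A proper subset $S$ of $[b]$ meets equally many even and odd subsets, so (1) agrees on $S$. For $S=[b]$ the two counts differ by one. The two probabilities then differ by some $\Delta$ with $0<\Delta\le2^{-bk/2}$. By Möbius inversion, the probabilities of each pattern on $[b]$ differ by exactly $\Delta$. So the distance is $2^{b-1}\Delta\le2^{-b(k/2-1)}$. Distinguishing the circuits with probability $2/3$ needs at least $2^{b(k/2-1)}/3$ samples. ∎

**Example 1.** We use only the first $b$ gates, and call the copies of one gate a group. As above, a moment (1) can separate the two copied circuits only if $S$ meets all $b$ groups. It is then at most $2^{-bk/2}$.

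Now fix a pivot $i$ and a set $A$ of groups. The words that take one copy other than $i$ from each group of $A$ form a composite anchor. Its trace consists of the shared parents of $i$ that meet $A$. All shared inputs are off with probability at least $2^{-k}$. In each group, some copy other than $i$ has its private inputs off with probability at least $1/2$. So the event of this anchor has probability at least $2^{-k-b}$.

By Lemma 2, (1) and Möbius inversion, every rate is a signed sum of $O(k)$ logarithms of probabilities, each at least $2^{-O(k)}$. The same formulas hold for every model with this graph. So, for a large constant $c$, any such model within TV distance $2^{-ck}$ of $\nu$ has $\|\nu'-\nu\|<\rho/2$. Thus $N(\nu)\le2^{ck}=\mathrm{poly}(n)$. ∎

### A.4 Proof of Theorem 3 and Corollary 1

We assume the conclusions of Lemmas 1 and 3, which hold with probability at least $0.9$.

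**Solving the program.** Let $x=\hat\nu/\ln2$. For a pivot $i$, equation (5) reads $\langle v_\sigma,(x,1)\rangle=0$, where
$$v_\sigma=\Big(\big(\mathbf 1[i\in C,\ C\text{ meets }\sigma]\big)_{C\in\mathcal C},\ -\nu(\mathrm{tr}(\sigma))/\ln2\Big)$$
is an integer vector. Let $\Gamma_i=\sum_\sigma v_\sigma v_\sigma^\top$, summed over accepted words. The equations for pivot $i$ all hold if and only if $\Gamma_i\,(x,1)=0$.

The entries of $\Gamma_i$ are determined by the labels and by the numbers of words that reach each state while avoiding $\emptyset$, $C$ or $C\cup C'$, for $C,C'\in\mathcal C$. These numbers are computed by counting paths in the automaton. We obtain a linear program of size $\mathrm{poly}(n,2^k)$, and it is feasible because $\nu$ solves it.

Let $\hat\nu$ be any solution and $d=\hat\nu-\nu$. Equation (5) for the one-letter word $i$ gives $\sum_{C\ni i}\hat\nu(C)\le k\ln2$. Hence $\|d\|\le2nk$.

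**Disagreement has a small witness.** For nonempty $S$, put $M(S)=\sum_{C\supseteq S}d(C)$. Suppose that $d|_y\ne0$. A maximal set in the support of $d|_y$ has $M\ne0$. So we can choose a minimal nonempty $S\subseteq y$ with $M(S)\ne0$. By Möbius inversion and minimality,
$$d|_S(A)=(-1)^{|S\setminus A|}M(S)\quad\text{for all nonempty }A\subseteq S .$$
Fix $i\in S$. If $|S|\ge2$, this value is negative for $2^{|S|-2}$ sets $A$ that contain $i$. Since $\hat\nu\ge0$, each of them equals $C\cap S$ for some $C\in\mathrm{Pa}(i)$. Therefore $2^{|S|-2}\le k$, and $|S|\le t\le k+1$.

The set $S$ cannot be covered by $r$ typical sets. Otherwise every subset of $S$ would be listed by an accepted word, and (5) would give
$$M(S)=\sum_{\emptyset\ne S'\subseteq S}(-1)^{|S'|+1}\sum_{C\ni i,\ C\cap S'\ne\emptyset}d(C)=0 .$$

**The witness is far from typical.** Call a nonempty set $W$ *spread* if $|W\setminus z|\ge|W|/a$ for every typical set $z$. Suppose that $S$ has no spread subset. We can then cover $S$ greedily, each new typical set leaving less than a fraction $1/a$ of the uncovered elements. As $t/a^r<1$, nothing is left after $r$ steps, which is a contradiction. We conclude that
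$$d|_y\ne0\ \Longrightarrow\ y\text{ contains a spread set.}\tag{10}$$

**Disagreement stays rare.** If there is no spread set, (10) gives $d=0$. Otherwise define
$$\varphi(y)=\max_{W\text{ spread}}\ \max\Big(0,\ 1-\frac{a\,|W\setminus y|}{|W|}\Big)\in[0,1].$$
This function vanishes on typical sets, so (3) gives $\mathbb E_0\varphi\le n(k+1)2^k\delta$.

We bound the sum in (6) for each value $y$ of $Y$. If $d|_y=0$, the sum is zero by (2). Otherwise $y$ contains a spread set $W$. Then $\varphi(y)=1$ and $\varphi(y\setminus C)\ge1-a|W\cap C|/|W|$. The terms that come from $\hat\nu$ are nonpositive, so
$$\sum_Cd(C)\big[\varphi(y\setminus C)-\varphi(y)\big]\le\frac a{|W|}\sum_C\nu(C)\,|W\cap C|=\frac a{|W|}\sum_{j\in W}\nu(\mathrm{Pa}(j))\le ak\ln2 .$$
In both cases the sum is at most $ak\ln2\cdot\varphi(y)$. Grönwall's inequality gives $\mathbb E_s\varphi\le2^{ak}\,\mathbb E_0\varphi$ for all $s\in[0,1]$.

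By (10), $\|d|_y\|\le2nk\,\varphi(y)$ for every $y$. The first inequality of (7) now yields
$$\mathrm{TV}(P_\nu,P_{\hat\nu})\le2nk\cdot2^{ak}\cdot n(k+1)2^k\delta=\varepsilon .$$
The running time is $\mathrm{poly}(n,2^k,\delta^{-r})=(n2^{ak}/\varepsilon)^{O(r)}$. ∎

**Corollary 1.** The model $\hat\nu$ has at most $n2^k$ factors, so it is an efficient generator. For the first claim, take $a=\max(2,(\log\log n)^\gamma)$. Then $ak=O(\log n)$ and $r=O(1+1/\gamma)$.

For the second claim, estimate each $\Pr(X_j=0)$ within $\varepsilon/(8n)$. Replace by the constant 1 every gate whose estimate is below $3\varepsilon/(8n)$. This changes the law by at most $\varepsilon/2$. The remaining gates have fan-in at most $\log(4n/\varepsilon)$. Apply Theorem 3 to them with $a=2$ and accuracy $\varepsilon/2$.

For KL divergence, let $P$ be the target law. Mix an $\varepsilon$-accurate output with the uniform law, giving the latter weight $\varepsilon$, and call the result $Q$. Then $\mathrm{TV}(P,Q)\le2\varepsilon$ and $P/Q\le2^n/\varepsilon$. For $p\ge q>0$ we have $p\ln(p/q)\le(p-q)(1+\ln(p/q))$. Hence $\mathrm{KL}(P\,\|\,Q)\le2\varepsilon\,(1+\ln(2^n/\varepsilon))$. Replacing $\varepsilon$ by a small constant multiple of $\varepsilon^2/n$ proves both claims. ∎
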